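\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\title{The threshold of stabilization in probability for linear systems of a random structure with rare Markov switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Markov switches are rare, one uncontrollable eigenvalue with positive real part rules out mean-square stabilization of a linear system. Stabilization in probability may still be possible. We find the limit $\Lambda$ of the best almost sure growth rate as the switching intensity tends to zero, for unconstrained controls that observe the state and the mode. For all small intensities the system is stabilizable in probability if $\Lambda<0$, and it is not if $\Lambda>0$. We assume that the uncontrollable part of each mode has finitely many invariant subspaces, as happens when its eigenvalues have geometric multiplicity one. Random jumps at the switches are allowed, and so are Wiener and Poisson perturbations that preserve certain subspaces of each mode. The number $\Lambda$ is the value of a controlled longest-path problem on invariant subspaces. For modes in general position it is given by a finite formula of knapsack type. Under the same assumptions, and at every switching intensity, a finite criterion decides whether arbitrarily fast decay is attainable.
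\end{abstract}

\section{Introduction}

The subject of this paper is stabilization in probability of a linear stochastic differential equation whose coefficients are switched by a Markov chain with small intensities $q_{ij}=\eps r_{ij}$. The small parameter method for such systems goes back to Kats \cite{KM}. Lukashiv, Litvinchuk, Malyk, Golebiewska and Nazarov \cite{L} applied it to systems with Poisson perturbations and random jumps of the phase vector. They expand the solution of the coupled Riccati equations in powers of $\eps$, assuming that every mode is mean-square stabilizable.

An assumption of this kind is unavoidable for the Riccati method. Suppose that an unperturbed mode has an uncontrollable eigenvalue with real part $\alpha>0$ and is left with intensity $q<2\alpha$. Then, for suitable initial data and every control, $\E|x(t)|^2$ grows at least like $e^{(2\alpha-q)t}$. The aim in \cite{L}, however, is stability in probability, and this obstruction does not apply to it. We ask which systems with rare switches can be stabilized in that sense, and at what rate.

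Fang and Loparo \cite{FL} proved that controllability of the modes implies almost sure stabilizability. They gave further sufficient conditions, as did Tanelli, Picasso, Bolzern and Colaneri \cite{TPBC}. Colonius and Mazanti \cite{CM} obtained arbitrary almost sure decay rates for decoupled controllable subsystems that are actuated one at a time. For arbitrary switching in discrete time, Picchiotti, Alves Lima and Girard \cite{PAG} characterized arbitrary decay rates by a recursion on subspaces. For systems without control, the rare switching limit was found by Bena\"im, Lobry, Sari and Strickler \cite{BLSS} and refined by Monmarch\'e, Schreiber and Strickler \cite{MSS}. For irreducible cooperative modes it is the stationary average of the leading eigenvalues. We know of no earlier determination of this limit for controlled systems with uncontrollable modes.

One might expect the answer to be the average of the leading uncontrollable eigenvalues. The true rate can be much smaller, because the controller can use the present mode to keep the state away from the unstable directions of the modes that may come next. Let $\pi$ be the stationary law of the chain and $r_j=\sum_{l\ne j}r_{jl}$. Let $n_i$ be the dimension of the controllable subspace of mode $i$. Let $\alpha_{j,1}\ge\alpha_{j,2}\ge\dots$ be the real parts of the uncontrollable eigenvalues of mode $j$, continued by $-\infty$. For a system without noise, with simple uncontrollable eigenvalues and with modes in general position, we prove that the best almost sure growth rate is
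\begin{equation}\label{intro}
\sum_i\pi_i\ \min\Big\{\sum_{j}\frac{r_{ij}}{r_j}\,\alpha_{j,k_j+1}\ :\ k_j\in\{0,1,\dots\},\ \sum_j k_j\le n_i\Big\}+O(\eps).
\end{equation}
Here $j$ runs over the possible successors of $i$. Thus mode $i$ can cancel $n_i$ eigenvalues of its successors, and it must divide this number among them. No nonlinear or history-dependent control does better.

Section \ref{s2} describes the model and the assumptions. Section \ref{s3} contains estimates for one mode on a random time interval. In Section \ref{s4} we identify the limiting rate without assuming general position (Theorem 1). Section \ref{s5} derives the explicit formula, with noise and random jumps included (Theorem 2). Section \ref{s6} gives the criterion for arbitrary decay rates (Theorem 3).

\section{Task definition}\label{s2}

Let $\xi(t)$ be an irreducible Markov chain on $\{1,\dots,N\}$, $N\ge2$, with intensities $\eps r_{ij}$. We write $i\to j$ if $j\neq i$ and $r_{ij}>0$. Between the switches the state $x\in\R^n$ obeys the It\^o equation
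\begin{equation}\label{sde}
dx=[A_{\xi}x+B_{\xi}u]\,dt+\sum_p\sigma_{\xi p}\,x\,dw_p+\int C_{\xi}(z)\,x(t-)\,\nu(dz,dt).
\end{equation}
At the moment $\tau$ of a switch $i\to j$ it jumps:
\begin{equation}\label{jump}
x(\tau)=\Big(Q_{ij0}+\sum_{s=1}^{d}\eta_sQ_{ijs}\Big)x(\tau-).
\end{equation}

Here $w$ is a finite-dimensional standard Wiener process, and $\nu$ is a Poisson measure with finite intensity $\Pi(dz)dt$. A compensator, if present, is included in $A_i$. The matrices $C_i(z)$ and $(I+C_i(z))^{-1}$ are bounded. The variables $\eta_s$ are independent, have bounded densities and finite variances, and are drawn anew at each switch. The objects $\xi,w,\nu,\eta$ are independent. The case $d=0$, $Q_{ij0}=I$ means that the switches cause no jumps. This is the autonomous model of \cite{L} with its linear jump condition, without impulses at deterministic times.

Let $0=\tau_0<\tau_1<\dots$ be the switching times, and put
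\[
i_k=\xi(\tau_k),\qquad T_k=\tau_{k+1}-\tau_k,\qquad \theta_k=\eps T_k,\qquad \bar r=\sum_i\pi_ir_i .
\]
The law of $(i_k,\theta_k)_{k\ge0}$ does not depend on $\eps$. The chain $i_k$ has stationary law $\pi_ir_i/\bar r$, and $\tau_k/k\to1/(\eps\bar r)$ almost surely (a.s.) and in $L^1$.

A control is \emph{admissible} if it has locally integrable paths and is predictable with respect to the history of $\xi,w,\nu$ and of the variables $\eta$ already drawn. A \emph{linear sampled-data feedback} is a piecewise constant admissible control whose values are linear functions of finitely many earlier samples of $x$. Its coefficients and sampling times depend only on the past of $\xi$. Under such a feedback $x(t)=\Psi(t)x_0$ with a random matrix $\Psi(t)$.

\textbf{Definition 1.} Put $\chi=\limsup_{t\to\infty}t^{-1}\log|x(t)|$. The \emph{optimal rate} $\lambda^*(\eps)$ is the infimum of the numbers $\lambda$ such that, for every initial state and mode, some admissible control gives $\chi\le\lambda$ a.s.

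\textbf{Definition 2.} The system is \emph{stabilizable in probability} if for all $\eps_1,\eps_2>0$ there is $\delta>0$ such that, for $|x_0|<\delta$ and every initial mode, some admissible control gives $\Prob\{\sup_t|x(t)|>\eps_1\}<\eps_2$.

Put $R_i^l=\im[B_i,A_iB_i,\dots,A_i^{l-1}B_i]$, $R_i=R_i^n$ and $n_i=\dim R_i$. Let $P_i:\R^n\to V_i=\R^n/R_i$ be the quotient map. Two conditions are assumed throughout, for every mode $i$.

\begin{itemize}
\item[(H1)] The matrices $\sigma_{ip}$ preserve every $R_i^l$, and the matrices $C_i(z)$ preserve $R_i$.
\item[(H2)] The maps induced on $V_i$ by $A_i$ and the $\sigma_{ip}$ have finitely many common invariant subspaces.
\end{itemize}

\textbf{Remark 1.} Condition (H2) holds if $\rank[A_i-sI,\,B_i]\ge n-1$ for all $s\in\mathbb C$. For \emph{unperturbed} modes, meaning $\sigma_{ip}=0$ and $C_i=0$, this rank condition is equivalent to (H2), and (H1) holds trivially.

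We denote by $\omega(\eps)$ any finite nonnegative function on $(0,\infty)$ that depends only on the system and has the following properties as $\eps\to0$:
\begin{itemize}
\item $\omega(\eps)\to0$;
\item $\omega(\eps)=O(\eps\log(1/\eps))$ if the modes are unperturbed;
\item $\omega(\eps)=O(\eps)$ if, in addition, each $A_i$ has simple eigenvalues on $V_i$.
\end{itemize}
The function $\omega$ and the constants $\kappa$ may change from line to line.

\section{Estimates between two switches}\label{s3}

Fix a mode $i$ and omit its index. By (H1), $y=Px$ solves the uncontrolled equation induced by \eqref{sde} on $V$, whatever the control is. Let $\Phi(t)$ be its fundamental matrix. The variables $\sup_{t\le1}\|\Phi(t)^{\pm1}\|$ have all moments, and hence
\begin{equation}\label{mom}
\E\sup_{s\le t}\log^2\|\Phi(s)^{\pm1}\|\le\kappa(1+t)^2.
\end{equation}

Let $\cL=\cL_i$ be the finite family of subspaces of $V$ that are invariant under $A$, all $\sigma_p$ and $\Pi$-almost all $C(z)$. These are exactly the subspaces that the flow preserves a.s. Indeed, if a linear functional of a solution vanishes identically, so do its jumps, its martingale part and its drift.

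For $L'\subset L$ in $\cL$, let $\gamma(L/L')$ be the limit of $t^{-1}\log\|\Phi(t)|_{L/L'}\|$. By the Furstenberg--Kesten theorem, this limit exists a.s.\ and in $L^1$ and is not random. The zero space has exponent $-\infty$. We use the known formula for block triangular products (Furstenberg and Kifer \cite{FK}):
\begin{equation}\label{tri}
\gamma(L/L'')=\max\{\gamma(L/L'),\gamma(L'/L'')\},\qquad L''\subset L'\subset L.
\end{equation}

\textbf{Definition 3.} For a nonzero $a\in\cL$, let $a^-$ be the sum of the members of $\cL$ strictly contained in $a$. We call $a$ a \emph{block} if $a^-\ne a$. Its \emph{exponent} is $\lambda_a=\gamma(a/a^-)$.

For an unperturbed mode with simple eigenvalues on $V$, the blocks are the real eigenlines and the planes of complex conjugate pairs, and $\lambda_a$ is the real part of the eigenvalue.

For each block choose a complement $G_a$ of $a^-$ in $a$. The first part of the next lemma is the classical distributivity of a finite lattice of invariant subspaces.

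\textbf{Lemma 1.} Let $L,L'\in\cL$. Then:
\begin{enumerate}
\item a block contained in $L+L'$ is contained in $L$ or in $L'$;
\item $L=\bigoplus_{a\subset L}G_a$;
\item if $L'\subset L$, then $\gamma(L/L')=\max\{\lambda_a:a\subset L,\ a\not\subset L'\}$.
\end{enumerate}

\textit{Proof of Lemma 1.} Let $a\subset L+L'$. On $(L+L')/(L\cap L')$ the maps $l+l'\mapsto l+sl'$, $s>0$, commute with all coefficients. They permute the finitely many invariant subspaces, so by continuity in $s$ they fix each of them. Hence, if $l+l'\in a$, then $l\in a+L\cap L'$. This gives $a=a\cap L+a\cap L'$, and part 1 follows from Definition 3.

By induction on the dimension, $L$ is the sum of the $G_a$ with $a\subset L$. Suppose that $\sum g_b=0$ with $g_b\in G_b$ not all zero, and let $a$ be maximal with $g_a\neq0$. By part 1, the sum of the other blocks that occur does not contain $a$. It therefore meets $a$ inside $a^-$. So $g_a\in a^-$, a contradiction.

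For part 3, add the missing blocks to $L'$ one at a time, in order of dimension. The quotient produced by adding $a$ is isomorphic to $a/a^-$, and \eqref{tri} applies.

\textit{End of proof of Lemma 1.}

Give $V$ a scalar product in which the $G_a$ are orthogonal. Write $y_a$ for the components of $y$, and $\Phi_{ca}:G_a\to G_c$ for those of $\Phi$. Note that $\Phi_{ca}=0$ unless $c\subset a$. By Lemma 1 there is a largest member $\hat a$ of $\cL$ that does not contain $a$. Put
\[
|y|_a=\dist(y,\hat a)=\Big(\sum_{b\supset a}|y_b|^2\Big)^{1/2}.
\]
Then $|y|_c\ge|y|_a$ for $c\subset a$. Also, $y\in L$ if and only if $|y|_b=0$ for all blocks $b\not\subset L$.

Let $T$ be exponential with parameter $\eps r_i$ and independent of $\Phi$. A random variable $\zeta\ge0$, which may depend on a given vector, is called a \emph{small loss} if $\eps\E\zeta\le\omega(\eps)$ and $\E\zeta^2\le\kappa(\eps)<\infty$ uniformly in that vector. Constants and finite sums of small losses are small losses.

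\textbf{Lemma 2.} For blocks $c\subset a$ and $y\in V$, the following inequalities hold with small losses $\zeta$:
\begin{gather}
\|\Phi_{ca}(T)\|\le\exp\Big(T\max_{c\subset e\subset a}\lambda_e+\zeta\Big),\label{up}\\
|\Phi(T)y|_a\ge\exp(\lambda_aT-\zeta)\,|y|_a.\label{low}
\end{gather}

\textit{Proof of Lemma 2.} We take the least possible $\zeta\ge0$. Its second moment is bounded by \eqref{mom}. The map $\Phi_{ca}$ is a component of the flow on $a/(a\cap\hat c)$, whose exponent is $\max_{c\subset e\subset a}\lambda_e$. Convergence in $L^1$ gives \eqref{up}.

For \eqref{low} we work in $V/\hat a$. By Lemma 1, every nonzero invariant subspace of this quotient has exponent at least $\lambda_a$. We claim that
\begin{equation}\label{unif}
\liminf_{t\to\infty}\ \inf_{|y|=1}t^{-1}\E\log|\Phi(t)y|\ge\lambda_a .
\end{equation}
The argument follows \cite{FK}. The direction $s(t)$ of $\Phi(t)y$ is a Feller process on the sphere. By It\^o's formula, $\log|\Phi(t)y|$ equals $\int_0^tf(s(t'))dt'$ with a continuous $f$, plus a martingale with bracket $O(t)$.

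If \eqref{unif} fails, a limit of mean occupation measures is a stationary law with mean of $f$ below $\lambda_a$. Some ergodic law $\mu$ then has the same property. For $\mu$-almost every $y$, the solution grows at the rate $\int f\,d\mu$ and stays in the linear span of the support of $\mu$. This span has a basis of such vectors. It is therefore invariant and has exponent less than $\lambda_a$, a contradiction.

Given $\delta>0$, choose $t_0$ such that $\E\log|\Phi(t_0)y|\ge(\lambda_a-\delta)t_0$ for all unit $y$. The increments of $\log|\Phi(t)y|$ over consecutive intervals of length $t_0$ have at least this conditional mean, and they have bounded conditional variance. Hence
\[
\E\big(\lambda_at-\log|\Phi(t)y|\big)^+\le\delta t+\kappa(\delta)(1+\sqrt t).
\]
Integration over the law of $T$ gives $\eps\E\zeta\to0$ uniformly in $y$.

For an unperturbed mode, $A$ is cyclic on $V$, and the blocks have the form $\ker p(A)^l$ with $p$ an irreducible polynomial. All eigenvalues of $A$ on $a$ and on $V/\hat a$ have real part $\lambda_a$. Thus $\zeta\le\kappa\log(2+T)$ in both inequalities, and $\zeta\le\kappa$ if the eigenvalues are simple.

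\textit{End of proof of Lemma 2.}

The next lemma says that, at a random time, the solution is unlikely to be much closer to a subspace than to the invariant part of that subspace. Its core is an occupation-time version of Norris's lemma \cite{N}.

\textbf{Lemma 3.} Let $M\subset V$ be a subspace, and let $U$ be the largest subspace of $M$ invariant under $A$ and all $\sigma_p$. Suppose that $U\in\cL$. Then, for $y\in V$ and with a small loss $\zeta$,
\begin{equation}\label{anti}
\dist(\Phi(T)y,M)\ge e^{-\zeta}\dist(\Phi(T)y,U).
\end{equation}
Moreover, for vectors $v_0,\dots,v_d$ of a Euclidean space and with a small loss $\zeta$,
\begin{equation}\label{antijump}
\Big|v_0+\sum_{s=1}^d\eta_sv_s\Big|\ge e^{-\zeta}\max_{0\le s\le d}|v_s|.
\end{equation}

\textit{Proof of Lemma 3.} Passing to $V/U$, we may assume that $U=0\neq V$. The fractional part of $T$ is independent of $\lfloor T\rfloor$ and has density at most $1+\eps r_i$. We condition on $\lfloor T\rfloor$ and on the solution at that time. It is then enough to consider $Y(t)=\Phi(t)y$, $|y|=1$, under the measure $\mu=\Prob\otimes dt$ on $\Omega\times[0,1]$. We show that
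\begin{equation}\label{tail}
\mu\{\dist(Y,M)\le\delta\}\le\kappa\delta^{\rho},\qquad 0<\delta<1,\quad \rho=24^{-n},
\end{equation}
uniformly in $y$. This gives $\E\zeta^2\le\kappa(1+\eps)$ in \eqref{anti}.

Fix a linear functional $\ell$ and put $X=\ell Y$, $\alpha=\ell AY$, $b=(\ell\sigma_pY)_p$ and $c=(\ell\sigma_p\sigma_qY)_{p,q}$. The function $\sqrt{X^2+\delta^2}$ is convex and $1$-Lipschitz in $X$, with second derivative at least $1/(3\delta)$ for $|X|\le\delta$. It\^o's formula therefore yields
\begin{equation}\label{occ}
\int 1_{\{|X|\le\delta\}}|b|^2d\mu\le\kappa\delta .
\end{equation}
Put $\beta=\delta^{1/6}$ and $J=1_{\{|b|\le2\beta^2\}}$. The same estimate, applied to the functionals $\ell\sigma_p$, gives $\int J|c|^2d\mu\le\kappa\beta^2$.

Let $g(X)=\beta^3\arctan(X/\beta^3)$. Let $\psi(b)=\psi_0(b/\beta^2)$, where $\psi_0\ge0$ is smooth, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Consider
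\[
F=\arctan(\alpha)\,g(X)\,\psi(b).
\]
Since $|F|\le\kappa\beta^3$, the boundary and jump terms in It\^o's formula for $F$ have expectation $O(\beta^3)$. The drift of $F$ between jumps is $\alpha\arctan(\alpha)g'(X)\psi(b)$ plus three groups of terms:
\begin{itemize}
\item those containing $g$, bounded by $\kappa\beta^3\big[\beta^{-2}(1+|Y|^2)+\beta^{-4}J|c|^2\big]$;
\item the cross variations containing $g'$, bounded by $\kappa J|b|\,(|Y|+\beta^{-2}|c|)$;
\item the term containing $g''$, bounded by $\kappa\beta^{-3}J|b|^2$.
\end{itemize}
Their sum is at most $\kappa\beta(1+|Y|^2)+\kappa\beta^{-1}J|c|^2$, which has integral $O(\beta)$. The main term is nonnegative, so
\[
\int \alpha\arctan(\alpha)\,1_{\{|X|\le\beta^3,\ |b|\le\beta^2\}}\,d\mu\le\kappa\beta .
\]
By \eqref{occ}, we also have $\mu\{|X|\le\delta,\ |b|>\beta^2\}\le\kappa\beta^2$. Together these bounds give
\begin{equation}\label{norris}
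\mu\big\{|\ell Y|\le\delta,\ \max(|\ell AY|,\max_p|\ell\sigma_pY|)>\delta^{1/24}\big\}\le\kappa\delta^{1/12}.
\end{equation}

Let $\ell$ run over an orthonormal basis of $M^\perp$, and iterate \eqref{norris}. Outside a set of measure $\kappa\delta^\rho$, the inequality $\dist(Y,M)\le\delta$ implies $|\ell WY|\le\delta^\rho$ for all products $W$ of at most $n$ factors $A,\sigma_p$, including the empty product. The common kernel of these functionals is $U=0$. Hence $|Y|\le\kappa\delta^\rho$. Since $\int|Y|^{-1}d\mu\le\kappa$, we obtain \eqref{tail}.

For \eqref{antijump}, project on the longest of the vectors $v_s$. The claim reduces to a scalar $Z=c_0+\sum c_s\eta_s$ with $\max|c_s|=1$. Let $\delta\le1/2$. If $|c_s|\ge\sqrt\delta$ for some $s\ge1$, the bounded density gives $\Prob\{|Z|\le\delta\}\le\kappa\sqrt\delta$. Otherwise $|c_0|=1$, and $|Z|\le\delta$ forces $\sqrt\delta\sum|\eta_s|\ge1/2$. Markov's inequality then gives the same bound. Thus $\E\zeta^2\le\kappa$.

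\textit{End of proof of Lemma 3.}

\section{Stabilization}\label{s4}

We first define the limit problem. A \emph{target} in mode $i$ is a family $\bL=(L_j)_{i\to j}$ with $L_j\in\cL_j$. The states from which every possible switch lands in the target form the subspace
\[
\cN_i(\bL)=\{x\in\R^n:\ P_jQ_{ijs}x\in L_j\ \text{ for all } i\to j,\ 0\le s\le d\}.
\]
Let $U_i(\bL)$ be the largest subspace of $P_i\cN_i(\bL)$ invariant under $A_i$ and all $\sigma_{ip}$. Constructions of this type are standard in geometric control \cite{W}. We need one more condition.

\begin{itemize}
\item[(H3)] $U_i(\bL)\in\cL_i$ for every mode $i$ and every target $\bL$.
\end{itemize}

This holds automatically without Poisson perturbations. It also holds in general position (Section \ref{s5}).

A target is \emph{feasible} for a block $a$ of mode $i$ if $a\subset U_i(\bL)$. The target $(V_j)$ is always feasible.

\textbf{Definition 4.} A \emph{strategy} assigns to each $k\ge0$ and each block $a$ of mode $i_k$ a feasible target $\bL^{k,a}$, as a measurable function of $(i_0,\theta_0,\dots,i_k,\theta_k)$. A sequence of blocks $a_0,a_1,\dots$ of the modes $i_0,i_1,\dots$ is an \emph{open path} if $a_{l+1}\subset L^{l,a_l}_{i_{l+1}}$ at each step. With $\max\emptyset=-\infty$, put
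\begin{equation}\label{Lambda}
H_k=\max_{a_0,\dots,a_{k-1}\ \rm open}\ \sum_{l<k}\lambda_{a_l}\theta_l,\qquad
\Lambda_k=\max_i\ \inf_{\rm strategies}\E_iH_k,\qquad
\Lambda=\bar r\,\inf_{k\ge1}\frac{\Lambda_k}{k}.
\end{equation}

Here $\E_i$ refers to the initial mode $i$. Concatenation of strategies shows that $\Lambda_k$ is subadditive, so the last infimum is a limit. The number $\Lambda\in[-\infty,\infty)$ depends only on the $r_{ij}$, the exponents of the blocks and finitely many inclusions between subspaces. It is a controlled version of the growth rate of a random max-plus matrix product \cite{BCOQ}.

The next two lemmas show that a feedback can place the controllable coordinates as desired at the moment of a switch, although it does not know that moment in advance.

\textbf{Lemma 4.} Fix a mode. For each small $\delta>0$ there is a control procedure of nonrandom duration at most $\delta$, with input $v\in R$, such that:
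\begin{enumerate}
\item it consists of at most $3^n$ intervals, on each of which $u$ is a constant that depends linearly on $v$ and on the states at earlier division points, with coefficients at most $\delta^{-\kappa}$;
\item in the absence of Poisson jumps, $\|x({\rm end})-x(0)-v\|_{L^2}\le\delta(|x(0)|+|v|)$.
\end{enumerate}

\textit{Proof of Lemma 4.} We treat $v\in R^l$ by induction on $l$. Normalize $|x(0)|+|v|=1$ and put $\beta=\delta^3$. For $l=1$, use a constant control with $Bu=v/\beta$ for the time $\beta$. The error is $O(\sqrt\beta)$.

For $v\in R^{l+1}$, write $v=v'+Av''$ with $v',v''\in R^l$ depending linearly on $v$. Perform three steps. First add $v''/\beta$, using the procedure for $R^l$ with parameter $\delta^5$. Then wait for the time $\beta$ with $u=0$. Finally use the same procedure to add the orthogonal projection on $R^l$ of $x(0)+v-x({\rm now})$. The two procedures contribute errors $O(\delta^5/\beta)=O(\delta^2)$.

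Let $\Gamma(t)$ be the free flow in $\R^n$, and let brackets denote classes modulo $R^l$. The remaining error is the norm of $[\Gamma(\beta)(x(0)+v''/\beta)-x(0)-v]$. By (H1), the process $z(t)=[\Gamma(t)v'']$ satisfies
\[
dz=[A\Gamma(t)v'']\,dt+\sum_p\sigma_pz\,dw_p,\qquad z(0)=0.
\]
Hence, in $L^2$, we have $z(t)=O(t)$ and then $z(\beta)=\beta[Av'']+O(\beta^{3/2})$. The total error is $O(\delta^{3/2})$, which is less than $\delta$ for small $\delta$. The bounds on the duration and the coefficients follow from the construction.

\textit{End of proof of Lemma 4.}

Let $\Phi_l$ be the flow on $V_{i_l}$ over $[\tau_l,\tau_{l+1})$, and let $J_l$ be the matrix in \eqref{jump} at time $\tau_{l+1}$.

\textbf{Lemma 5.} Fix $\eps$ and $k$. For $l<k$, let $S_l$ be a measurable function of $(i_0,T_0,\dots,i_l,T_l)$ with values in a finite set of right inverses of $P_{i_l}$. Put
\begin{equation}\label{ideal}
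\Psi_*=(J_{k-1}S_{k-1}\Phi_{k-1}P_{i_{k-1}})\cdots(J_0S_0\Phi_0P_{i_0}).
\end{equation}
Then there are linear sampled-data feedbacks, indexed by dyadic $h\to0$, such that $\Psi_h(\tau_k)\to\Psi_*$ in probability and $\log^+\|\Psi_h(\tau_k)\|$ is bounded in $L^2$. For each $h$, the variable $\sup_{t\le\tau_k}\log^+\|\Psi_h(t)\|$ is integrable.

\textit{Proof of Lemma 5.} Let $S_l^h$ be the most likely value of $S_l$ given $(i_0,T_0,\dots,i_l)$ and $\lfloor T_l/h\rfloor$. By martingale convergence, $\Prob\{S_l^h\ne S_l\}\to0$.

Consider one sojourn, of length $T$. Condition on the earlier history and measure time from its beginning. Let $S_{(m)}$ be the value of $S_l^h$ for $\lfloor T/h\rfloor=m$. At time $mh$ apply Lemma 4 with
\[
\delta=h^3,\qquad v=S_{(m)}Px(mh)-x(mh)\in R,
\]
and then use $u=0$ until $(m+1)h$. A switch interrupts the procedure. With the mode frozen, write the transition matrix from $mh$ to $mh+t$ as $S_{(m)}P+\Delta_m(t)$, $0\le t\le h$. The processes $\Delta_m$ are independent of each other and of $T$. Put $X_m(t)=\log^+(\frac12+\|\Delta_m(t)\|)$.

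Part 1 of Lemma 4 gives $\E\sup_t\|\Delta_m(t)\|^2\le h^{-\kappa}$. This proves the last assertion of the lemma, and it shows that $\E X_m(t)^4\le\kappa\log^4h$. For $h^3\le t\le h$ we distinguish three events.
\begin{itemize}
\item If there is no Poisson jump, the conditional mean of $\|\Delta_m(t)\|^2$ is $O(h)$.
\item Jumps only after the end of the procedure have probability $O(h)$, and the conditional mean of $\|\Delta_m(t)\|^2$ is then bounded.
\item A jump during the procedure has probability $O(h^3)$.
\end{itemize}
We use $X_m+X_m^2\le\kappa\|\Delta_m\|^2$ on the first two events and the Cauchy--Schwarz inequality on the third. Uniformly in $m$ and $h^3\le t\le h$, this gives
\begin{equation}\label{X}
\E\big(X_m(t)+X_m(t)^2\big)\le\kappa h,\qquad \Delta_m(t)\to0\ \text{ in probability}.
\end{equation}

The transition matrix $\Gamma_h$ from the beginning of the sojourn satisfies
\begin{equation}\label{rec}
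\Gamma_h(mh+t)=S_{(m)}\Phi(mh)P+\Delta_m(t)\Gamma_h(mh).
\end{equation}
Let $D=1+2\max_m\|S_{(m)}\|\,\|P\|\sup_{t\le T}\|\Phi(t)\|$. By \eqref{rec}, the quantity $\max(D,\|\Gamma_h\|)$ grows from $mh$ to $mh+t\le T$ by at most the factor $e^{X_m(t)}$. With $m_*=\lfloor T/h\rfloor$, both $\log^+\|\Gamma_h(m_*h)\|$ and $\log^+\|\Gamma_h(T)\|$ are therefore at most
\[
\log D+\sum_{m<m_*}X_m(h)+X_{m_*}(T-m_*h).
\]
This is bounded in $L^2$, by \eqref{mom}, \eqref{X} and $\Prob\{T-m_*h<h^3\}=O(h^2)$. Now \eqref{X} and \eqref{rec} give $\Gamma_h(T)\to S_l\Phi_lP_{i_l}$ in probability. It remains to multiply the $k$ sojourn matrices and the jump matrices.

\textit{End of proof of Lemma 5.}

\textbf{Theorem 1.} Let (H1)--(H3) hold. Then there is a function $\omega$ as in Section \ref{s2} such that, for every $\eps>0$:
\begin{enumerate}
\item if $\lambda>\Lambda+\omega(\eps)$, some linear sampled-data feedback gives $\limsup_{t\to\infty} t^{-1}\log\|\Psi(t)\|\le\lambda$ a.s.\ for every initial mode;
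\item if $\lambda<\Lambda-\omega(\eps)$, there are an initial mode and $p_0>0$ such that $\Prob\{\chi>\lambda\}\ge p_0$ for every admissible control and all $x_0$ outside a fixed finite union of proper subspaces.
\end{enumerate}
In particular,
\[
\Lambda-\omega(\eps)\le\lambda^*(\eps)\le\Lambda+\omega(\eps).
\]
If $\Lambda<0$, the system is stabilizable in probability for all small $\eps$. If $\Lambda>0$, then for all small $\eps$ it is not.

\textit{Proof of Theorem 1.}

\textbf{I. From a strategy to a feedback.} Fix a strategy and a horizon $k$. Define
\[
g_0(a)=0,\qquad f_l(a)=g_l(a)+\lambda_aT_l,\qquad g_{l+1}(b)=\max\{f_l(a):\ b\subset L^{l,a}_{i_{l+1}}\}.
\]
Then $\max_af_l(a)=H_{l+1}/\eps$. For each block $c$ of mode $i=i_l$, choose a block $c^*\supset c$ with the largest value of $f_l$. Feasibility gives $G_c\subset c^*\subset P_i\cN_i(\bL^{l,c^*})$. So there is a right inverse $S_l$ of $P_i$ such that
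\[
S_lG_c\subset\cN_i(\bL^{l,c^*})\quad\text{for every }c.
\]
Finitely many matrices $S_l$ suffice.

Consider the ideal evolution \eqref{ideal} from a unit vector, and put $y_l=P_{i_l}x(\tau_l)$. Suppose that $|y_l|_a\le D_le^{g_l(a)}$ for all $a$. For $l=0$ this holds with a constant $D_0$. Since $|(y_l)_a|\le|y_l|_e$ for $e\subset a$, inequality \eqref{up} gives
\[
|(\Phi_ly_l)_c|\le\sum_{a\supset c}\|(\Phi_l)_{ca}\|\,|(y_l)_a|\le nD_l\,e^{\zeta_l+f_l(c^*)},
\]
where $\zeta_l$ is a small loss.

After the jump, the contribution of this component lies in $L^{l,c^*}_{i_{l+1}}$. It can affect $|y_{l+1}|_b$ only if $b\subset L^{l,c^*}_{i_{l+1}}$, and in that case $f_l(c^*)\le g_{l+1}(b)$. Thus the induction continues with $D_{l+1}=\kappa(1+\|J_l\|)e^{\zeta_l}D_l$. Summing over all $c$ also gives $|x(\tau_{l+1})|\le D_{l+1}e^{H_{l+1}/\eps}$. Consequently,
\[
\eps\bar r\,\E_i\log\|\Psi_*\|\le\bar r\,\E_iH_k+k\,\omega(\eps),
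\]
where $\omega$ depends neither on $k$ nor on the strategy.

Let $\lambda>\Lambda+\omega(\eps)$. Choose $k$ and the strategy so that the right-hand side is less than $k\lambda$ for all $i$. By monotone convergence and Lemma 5, there are a large constant $K$ and then a small $h$ such that
\[
\eps\bar r\,\E_i\max\{\log\|\Psi_h(\tau_k)\|,-K\}<k\lambda\qquad\text{for all }i.
\]
Restart this feedback after every $k$ switches. The truncated logarithms have bounded conditional second moments. The strong law for martingales gives
\[
\limsup_{m\to\infty}m^{-1}\log\|\Psi(\tau_{mk})\|\le k\lambda/(\eps\bar r)\quad\text{a.s.}
\]
By the last assertion of Lemma 5 and the Borel--Cantelli lemma, the logarithmic growth inside the $m$th group of sojourns is at most $o(m)$. Since $\tau_{mk}/m\to k/(\eps\bar r)$, assertion 1 follows.

\textbf{II. From a control to a strategy.} There is $\kappa_0\in(0,1)$ such that, for all $i$, $\bL$ and $x$,
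\begin{equation}\label{semi}
\max\{|P_jQ_{ijs}x|_b:\ i\to j,\ 0\le s\le d,\ b\not\subset L_j\}\ \ge\ 2\kappa_0\dist(P_ix,P_i\cN_i(\bL)).
\end{equation}
Indeed, the left-hand side, read as $0$ if there is no such $b$, is a seminorm with kernel $\cN_i(\bL)$.

Fix an admissible control. Put $y_l=P_{i_l}x(\tau_l)$ and $x_l^-=x(\tau_{l+1}-)$. With $i=i_l$ we have $P_ix_l^-=\Phi_ly_l$. Let $\zeta_l$ be the sum of the least losses in \eqref{low}, over all blocks, and in \eqref{anti}, over all subspaces $M=P_i\cN_i(\bL)$, for the vector $y_l$. Condition (H3) permits this use of Lemma 3.

For a block $a$ of mode $i$ put
\[
t_a=\kappa_0\,e^{\lambda_aT_l-\zeta_l}|y_l|_a .
\]
Define $L_j^{l,a}$ as the sum of the blocks $b$ of mode $j$ that satisfy
\begin{equation}\label{big}
\max_s|P_jQ_{ijs}x_l^-|_b\ge t_a .
\end{equation}
By Lemma 1 and the monotonicity of the seminorms, a block lies in $L_j^{l,a}$ if and only if it satisfies \eqref{big}.

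We claim that the target $\bL^{l,a}$ is feasible for $a$. If $t_a=0$, it equals $(V_j)$. Suppose that $t_a>0$ and that the target is not feasible. Then $U_i(\bL^{l,a})\subset\hat a$ by (H3). Inequalities \eqref{anti} and \eqref{low} give
\[
\dist(\Phi_ly_l,P_i\cN_i(\bL^{l,a}))\ge t_a/\kappa_0 .
\]
So the left-hand side of \eqref{semi} at $x_l^-$ is at least $2t_a$. By construction it is less than $t_a$, a contradiction.

Apply \eqref{antijump} to the jump at $\tau_{l+1}$, for each seminorm $|\cdot|_b$. Let $Z_l$ be the sum of the resulting losses, of $\zeta_l$ and of $-\log\kappa_0$. By \eqref{big},
\[
|y_{l+1}|_b\ge e^{\lambda_aT_l-Z_l}|y_l|_a\qquad\text{whenever }b\subset L^{l,a}_{i_{l+1}}.
\]
Hence every open path $a_0,\dots,a_{k-1}$ satisfies
\begin{equation}\label{path}
\kappa\,|x(\tau_k-)|\ge|y_0|_{a_0}\exp\Big(\eps^{-1}\sum_{l<k}\lambda_{a_l}\theta_l-\sum_{l<k}Z_l\Big).
\end{equation}
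Conditionally on the history up to $\tau_l$, the variable $Z_l$ is a small loss, with bounds that do not depend on the control. The strong law for martingales gives
\begin{equation}\label{Z}
\eps\bar r\,\limsup_{k\to\infty}k^{-1}\sum_{l<k}Z_l\le\omega(\eps)\quad\text{a.s.}
\end{equation}

\textbf{III. The lower bound.} We may assume that $\Lambda>-\infty$. Choose an initial mode $i$ that attains the maximum in $\Lambda_k$ for infinitely many $k$. Let $x_0$ lie outside the proper subspaces $P_i^{-1}\hat a$, so that $|y_0|_a>0$ for all $a$. By \eqref{path} and \eqref{Z},
\[
\chi\ge H-\omega(\eps)\quad\text{a.s.},\qquad\text{where }H=\bar r\limsup_{k\to\infty}H_k/k .
\]

Since the control is predictable, the targets $\bL^{l,a}$ are measurable functions of $(i_0,\theta_0,\dots,i_l,\theta_l)$ and of the noise $(w,\nu,\eta)$. The noise is independent of the chain. For each fixed realization of the noise, the targets therefore form a strategy. It follows that $\bar r\,\E_iH_k\ge k\Lambda$ for infinitely many $k$.

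Let $\bar\lambda=\max|\lambda_a|$ over the blocks of all modes. Then $H_k/k\le\bar\lambda\eps\tau_k/k$, and this bound converges a.s.\ and in $L^1$. So $H\le\bar\lambda$, and Fatou's lemma gives $\E H\ge\Lambda$. For $\lambda'=\lambda+\omega(\eps)<\Lambda$ we obtain
\[
\Prob\{\chi>\lambda\}\ge\Prob\{H>\lambda'\}\ge\frac{\Lambda-\lambda'}{\bar\lambda-\lambda'}>0 .
\]
This is assertion 2.

Finally, let $\eps$ be small. If $\Lambda<0$, assertion 1 gives $\sup_t\|\Psi(t)\|<\infty$ a.s., which implies stability in probability. If $\Lambda>0$, assertion 2 gives arbitrarily small initial states from which every controlled trajectory is unbounded with probability at least $p_0$.

\textit{End of proof of Theorem 1.}

\textbf{Remark 2.} For $B_i=0$, Theorem 1 gives the rare switching limit of the top Lyapunov exponent under (H2) and (H3). The modes need not be cooperative or irreducible, as they are in the corresponding results of \cite{BLSS,MSS}.

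\section{Stabilization of systems in general position}\label{s5}

The subspace $\cN_i(\bL)$ is defined by
\[
e(\bL)=(d+1)\sum_{i\to j}\codim L_j
\]
linear equations, where the codimension is taken in $V_j$. The control has $n_i$ coordinates with which to satisfy them.

\textbf{Definition 5.} The system is in \emph{general position} if, for all $i$ and $\bL$, we have $U_i(\bL)=V_i$ when $e(\bL)\le n_i$, and $U_i(\bL)=0$ otherwise.

This implies (H3). For integers $k\ge0$ put
\[
\gamma_j(k)=\min\{\gamma(L):\ L\in\cL_j,\ \codim L\le k\}.
\]
For an unperturbed mode, $\gamma_j(k)=\alpha_{j,k+1}$, with eigenvalues counted by algebraic multiplicity. Indeed, an invariant subspace of codimension at most $k$ retains one of the first $k+1$ eigenvalues. The spectral subspace for real parts at most $\alpha_{j,k+1}$ attains this bound.

\textbf{Theorem 2.} Let (H1) and (H2) hold. Then:
\begin{enumerate}
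\item The system is in general position for all jump matrices $(Q_{ijs})$ outside a proper algebraic set. If instead we fix $Q_{ij0}=I$ and transform each mode $j$ by its own change of coordinates $g_j\in GL_n$, the same holds for all $(g_j)$ and $(Q_{ijs})_{s\ge1}$ outside a proper algebraic set.
\item In general position the conclusions of Theorem 1 hold with
\begin{equation}\label{formula}
\Lambda=\sum_i\pi_i\mu_i,\qquad
\mu_i=\min\Big\{\sum_{i\to j}\frac{r_{ij}}{r_j}\,\gamma_j(k_j):\ (d+1)\sum_{i\to j}k_j\le n_i\Big\},
\end{equation}
where the $k_j$ are nonnegative integers.
\item In general position, $\chi\ge\Lambda-\omega(\eps)$ a.s.\ for every initial mode $i$, every $x_0\notin R_i$ and every admissible control.
\end{enumerate}

\textit{Proof of Theorem 2.}

\textbf{I.} Write $\cN_i(\bL)=\ker F$, where $F$ has $e(\bL)$ rows and is a surjective linear function of the jump matrices. If $e(\bL)\le n_i$, we require $\rank F|_{R_i}=e(\bL)$. Then $\ker F+R_i=\R^n$, and $U_i(\bL)=V_i$.

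If $e(\bL)>n_i$, we require $\rank F|_{P_i^{-1}E}>n_i$ for each of the finitely many nonzero invariant subspaces $E$ in (H2). The inclusion $E\subset P_i\ker F$ would give $F(P_i^{-1}E)\subset FR_i$, which is then impossible. So $U_i(\bL)=0$.

Each of these finitely many requirements fails only on a proper algebraic set. In the second setting, pass to the coordinates of the individual modes. The jump matrices become $g_j^{-1}g_i$ and $g_j^{-1}Q_{ijs}g_i$. For fixed $i$ they range over a dense open set, and the same argument applies.

\textbf{II.} In general position a target is feasible for a block of mode $i$ exactly when $e(\bL)\le n_i$. Let $\bL$ be a target chosen at step $l$. Given the history up to that step, with $i_l=i$, the conditional mean of $\gamma(L_{i_{l+1}})\theta_{l+1}$ is
\begin{equation}\label{mean}
\sum_{i\to j}\frac{r_{ij}}{r_i}\,\frac{\gamma(L_j)}{r_j}.
\end{equation}
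Its minimum over $e(\bL)\le n_i$ is $\mu_i/r_i$.

Assign one minimizing target to all blocks of mode $i$. Along any open path, $\lambda_{a_{l+1}}\le\gamma(L_{i_{l+1}})$. Averaging \eqref{mean} over the stationary law $\pi_ir_i/\bar r$ gives $\Lambda\le\sum\pi_i\mu_i$. If this sum is $-\infty$, nothing remains to be proved.

Otherwise all $V_j$ are nonzero, and no feasible target has a zero component. For an arbitrary strategy and an arbitrary first block $a_0$, let $a_{l+1}$ be a block of largest exponent in $L^{l,a_l}_{i_{l+1}}$. This path is open. By Lemma 1 and \eqref{mean}, the conditional mean of $\lambda_{a_{l+1}}\theta_{l+1}$ is at least $\mu_{i_l}/r_{i_l}$. Taking expectations gives $\Lambda\ge\sum\pi_i\mu_i$, which proves \eqref{formula}.

\textbf{III.} Along the same path, the strong law for martingales gives
\[
\bar r\,\liminf_{k\to\infty}k^{-1}\sum_{l<k}\lambda_{a_l}\theta_l\ge\Lambda\quad\text{a.s.}
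\]
Apply this, conditionally on the noise, to the targets built from a control in the proof of Theorem 1. Since $x_0\notin R_i$, we can start from a block with $|y_0|_{a_0}>0$. Assertion 3 now follows from \eqref{path} and \eqref{Z}.

\textit{End of proof of Theorem 2.}

Formula \eqref{intro} is the case of unperturbed modes with simple eigenvalues on $V_i$ and $d=0$.

\textbf{Remark 3.} In general position the construction needs only one right inverse $S_i$ for each mode. Suppose also that the modes are unperturbed and that $R_i=\im B_i$. Then constant gains $u=F_\xi x$ suffice in assertion 1 of Theorem 1. To see this, choose $F_i$ so that $A_i+B_iF_i$ preserves $\im S_i$ and equals $-KI$ on $R_i$. Its flow is $S_i\Phi(t)P_i+e^{-Kt}(I-S_iP_i)$, so the conclusion of Lemma 5 holds as $K\to\infty$.

\textbf{Example.} Let $n=3$, $d=0$, $Q_{ij0}=I$ and $r_{ij}=1$ for all $i\ne j$. Let each of the $N$ modes be obtained from $A={\rm diag}(0,1,-2)$, $B=(1,0,0)^T$ by a generic change of coordinates. Every mode has the uncontrollable eigenvalue $1$, so mean-square stabilization is impossible for small $\eps$. Each mode can cancel this eigenvalue in one of its $N-1$ successors. Therefore
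\[
\lambda^*(\eps)=\frac{N-4}{N-1}+O(\eps).
\]
For small $\eps$ the system is stabilizable in probability, by constant gains, if $N=2$ or $N=3$. It is not stabilizable by any control if $N\ge5$.

\textbf{Remark 4.} Small random jumps are the second small parameter considered in \cite{L}. For the limit $\Lambda$ they are a singular perturbation, because $\cN_i(\bL)$ does not change when the $Q_{ijs}$, $s\ge1$, are multiplied by a nonzero number. In the example, one generic random term in \eqref{jump}, however small, forces all $k_j=0$ and gives $\Lambda=1$.

\textbf{Remark 5.} Formula \eqref{intro} can fail for generic jump matrices if (H2) is dropped. Take two unperturbed modes in $\R^2$ with $A_1=A_2=0$, $B_1=(1,0)^T$, $B_2=0$ and $d=0$. The formula gives the limit $0$. But the control can move the state onto the line $(Q_{210}Q_{120})^{-1}R_1$ during one visit to mode $1$, and to zero during the next visit. Thus $\lambda^*(\eps)=-\infty$.

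\section{Stabilization with an arbitrary rate}\label{s6}

The function $\omega$ is finite for every $\eps$. Theorem 1 therefore has a consequence in which no parameter is small.

\textbf{Theorem 3.} Let (H1)--(H3) hold, and let $\eps>0$ be arbitrary. Then $\lambda^*(\eps)=-\infty$ if and only if there are modes $j_0\to j_1\to\dots\to j_k$, $k\ge0$, and subspaces $M_l\in\cL_{j_l}$ such that $M_0=V_{j_0}$, $M_k=0$ and
\begin{equation}\label{chain}
M_l\subset P_{j_l}\{x:\ P_{j_{l+1}}Q_{j_lj_{l+1}s}\,x\in M_{l+1}\text{ for all }s\},\qquad l<k .
\end{equation}
In general position this holds if and only if $(d+1)(n-n_j)\le n_i$ for some $i\to j$.

\textit{Proof of Theorem 3.} By Theorem 1, $\lambda^*(\eps)=-\infty$ if and only if $\Lambda=-\infty$.

Suppose that a chain \eqref{chain} exists. We can extend it backward by full spaces and forward by zero spaces. By irreducibility, there are then chains of a common length $k$ starting from every mode. While the modes follow the chain, give each block in $M_l$ the target with $L_{j_{l+1}}=M_{l+1}$ and with full spaces in the other places. Use the full target in all other cases. With positive probability the modes follow the whole chain, and then $H_{k+1}=-\infty$. Hence $\Lambda=-\infty$.

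Conversely, $H_k\ge-\bar\lambda\sum_{l<k}\theta_l$ whenever $H_k$ is finite. So, if $\Lambda=-\infty$, some strategy has a realization with no open path of some length $k+1$. For this realization put $j_l=i_l$, and let $M_l$ be the sum of the last blocks of all open paths $a_0,\dots,a_l$. Then $M_0=V_{j_0}$ and $M_k=0$. For each such last block $a$ we have $L^{l,a}_{j_{l+1}}\subset M_{l+1}$, and feasibility gives \eqref{chain}.

The last assertion follows from \eqref{formula}, since $\gamma_j(k)=-\infty$ exactly when $k\ge n-n_j$.

\textit{End of proof of Theorem 3.}

The criterion is a reachability question in the finite graph of pairs $(j,M)$ with $M\in\cL_j$. For $d=0$ in general position it says that $n_i+n_j\ge n$ for some $i\to j$.

\section{Discussion}

Two kinds of uncertainty determine the threshold. The controller does not know the next mode, so it must divide its $n_i$ free coordinates among the successors. It also does not know how long the next mode will last. By Lemma 3, only invariant subspaces of that mode are then worth aiming at.

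The results have several limits. Condition (H1) restricts the noise, and the feedback uses high gains and exact knowledge of the model. The case $\Lambda=0$ is not decided. Outside general position, \eqref{Lambda} gives convergent upper bounds for $\Lambda$, but we give no finite formula. Without (H2), a mode can carry a direction through a whole sojourn, as in Remark 5, and we do not know whether $\lambda^*(\eps)$ always has a limit.

\section{Conclusions}

Under (H1)--(H3), the optimal almost sure rate of a linear system with rare Markov switches converges to the value of a controlled longest-path problem. When this value is nonzero, its sign decides stabilizability in probability for all small intensities. In general position it is given by the finite formula \eqref{formula}. The result covers systems in which no mode is stabilizable and the Riccati method does not apply. The same estimates characterize arbitrary decay rates at every switching intensity.

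\begin{thebibliography}{99}

\bibitem{KM} I. Ya. Kats, A. A. Martynyuk. \emph{Stability and Stabilization of Nonlinear Systems with Random Structure}. Taylor \& Francis, 2002.

\bibitem{L} T. Lukashiv, Y. Litvinchuk, I. V. Malyk, A. Golebiewska, P. V. Nazarov. Stabilization of stochastic dynamical systems of a random structure with Markov switches and Poisson perturbations. arXiv preprint, December 2022.

\bibitem{FL} Y. Fang, K. A. Loparo. Stabilization of continuous-time jump linear systems. \emph{IEEE Trans. Automat. Control} 47 (2002), 1590--1603.

\bibitem{TPBC} M. Tanelli, B. Picasso, P. Bolzern, P. Colaneri. Almost sure stabilization of uncertain continuous-time Markov jump linear systems. \emph{IEEE Trans. Automat. Control} 55 (2010), 195--201.

\bibitem{CM} F. Colonius, G. Mazanti. Decay rates for stabilization of linear continuous-time systems with random switching. arXiv:1511.06461.

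\bibitem{PAG} F. Picchiotti, T. Alves Lima, A. Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455.

\bibitem{BLSS} M. Bena\"im, C. Lobry, T. Sari, \'E. Strickler. A note on the top Lyapunov exponent of linear cooperative systems. arXiv:2302.05874.

\bibitem{MSS} P. Monmarch\'e, S. J. Schreiber, \'E. Strickler. Impacts of tempo and mode of environmental fluctuations on population growth: slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments. arXiv:2408.11179.

\bibitem{FK} H. Furstenberg, Y. Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.} 46 (1983), 12--32.

\bibitem{N} J. Norris. Simplified Malliavin calculus. \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204, Springer, 1986, 101--130.

\bibitem{W} W. M. Wonham. \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed. Springer, 1985.

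\bibitem{BCOQ} F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat. \emph{Synchronization and Linearity}. Wiley, 1992.

\end{thebibliography}

\end{document}
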